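\documentclass[10pt]{article}

\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[a4paper, margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}

\begin{document}

\title{A Short Proof of Agreement in Finite Conditional Probability Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Brandenburger (2026) prove an Agreement Theorem for two agents with conditional probability spaces on a finite state space, whose conditioning families cover the space and are closed under unions and nonempty intersections. Their hypotheses are local consistency, together with certainty reflection and $1$-closedness for both agents. We give a short, self-contained proof, which works with the support of the one probability measure that local consistency makes the agents share. The proof makes no use of certainty reflection, which answers a question of Yang and Brandenburger, and it needs $1$-closedness for only one agent.
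\end{abstract}

\section{Introduction} \label{sec:1}

A conditional probability space (CPS), in the sense of R\'enyi (1955), takes conditional probabilities as primitive. It lists the events on which one may condition, supplies a probability measure for each, and ties these measures together by a chain rule. Because a CPS can describe beliefs after a probability-$0$ event, it has become a standard tool in the study of dynamic games (Myerson, 1986; Battigalli and Siniscalchi, 1999).

Yang and Brandenburger (2026) bring this tool to the Agreement Theorem of Aumann (1976), according to which agents with a common prior and information partitions cannot have commonly known posteriors that differ. Their paper joins several lines of work. Geanakoplos (1989, 2021) and Samet (1990) obtain agreement without partitions. Brandenburger and Dekel (1987) pass from knowledge to belief with probability $1$, and Bonanno and Nehring (1999) and Hellman (2012) allow beliefs to be false. Bach and Perea (2013) and Tsakas (2018) treat null events by lexicographic and conditional probabilities, respectively.

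The Yang--Brandenburger theorem has three hypotheses. Certainty reflection makes each agent certain of their own probabilities. Under $1$-closedness, a probability-$1$ subset of a conditioning event is again a conditioning event. Local consistency makes the agents' probabilities coincide given the smallest shared conditioning event that contains the true state. The original proof, the only one we know of, goes through six lemmas, and its authors ask (in their Section 5.3) whether certainty reflection is needed.

We give a shorter proof, which establishes the following stronger statement: \textit{Let Alice and Bob have CPSs on a finite state space, with conditioning families that cover the space and are closed under unions and nonempty intersections. Let at least one of the CPSs be $1$-closed. At a state where local consistency holds, if their probabilities $q_A$ and $q_B$ of an event $E$ are common certainty, then $q_A = q_B$.}

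The idea is this. Local consistency provides one measure $P$ that the agents share. Let $D$ be the set of states of positive $P$-probability at which $q_A$ and $q_B$ are common certainty. If $D$ is nonempty, then both numbers equal $P(E \mid D)$. If $D$ is empty and Alice is the $1$-closed agent, then Bob is certain that Alice knows the exact state, and so he adopts her assessment.

Two ingredients are borrowed. Discarding null states so that certainty behaves like knowledge is a familiar device, closely related to Brandenburger and Dekel (1987); see also Contreras-Tejada et al.\ (2021) for agreement under common certainty with partitions and a common prior. Averaging over overlapping information sets is due to Samet (1990) and Geanakoplos (1989, 2021), and Lemma \ref{lem:average} below is a version of their argument, proved here in full. Our contribution is the split according to whether $D$ is empty, which removes the need to show that common certainty spreads over the whole shared conditioning event.

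Section \ref{sec:2} sets out the model and recalls an example of disagreement. Section \ref{sec:3} contains the proof and an example outside the scope of the original theorem. Section \ref{sec:4} compares the two proofs and comments on the hypotheses.

\section{Framework} \label{sec:2}

All definitions are those of Yang and Brandenburger (2026). The state space $\Omega$ is finite, and every subset of it is an event.

\begin{Def}
A \textbf{conditional probability space} $(\mathcal G, p)$ consists of a family $\mathcal G$ of nonempty events and a probability measure $p_G$ on $\Omega$ for each $G \in \mathcal G$, subject to:
\begin{enumerate}[label=(\roman*)]
\item concentration: $p_G(G) = 1$;
\item the chain rule: $p_H(F) = p_H(G)\, p_G(F)$ whenever $F \subseteq G \subseteq H$ and $G, H \in \mathcal G$.
\end{enumerate}
\end{Def}

Each agent $i = A, B$ (Alice and Bob) has a CPS $(\mathcal G_i, p^i)$. Throughout, $\mathcal G_i$ covers $\Omega$ and is closed under unions and nonempty intersections. Every state $x$ therefore lies in a smallest member $m_i(x)$ of $\mathcal G_i$, called its atom. By minimality, $y \in m_i(x)$ implies $m_i(y) \subseteq m_i(x)$. We abbreviate $i$'s belief at $x$, and write the event that $i$ is certain of $F$, as:
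\begin{equation}
p^i_x = p^i_{m_i(x)}, \qquad C_i(F) = \{x \in \Omega : p^i_x(F) = 1\}.
\end{equation}
Given an event $E$ and numbers $q_A, q_B \in [0,1]$, put:
\begin{align}
A^0 &= \{x : p^A_x(E) = q_A\}, & A^{n+1} &= A^n \cap C_A(B^n), & A^\infty &= \textstyle\bigcap_{n \ge 0} A^n, \\
B^0 &= \{x : p^B_x(E) = q_B\}, & B^{n+1} &= B^n \cap C_B(A^n), & B^\infty &= \textstyle\bigcap_{n \ge 0} B^n.
\end{align}

\begin{Def}
The assessments $q_A$ and $q_B$ of $E$ are \textbf{common certainty at} $\omega$ if $\omega \in C^\infty = A^\infty \cap B^\infty$.
\end{Def}

A countable intersection of probability-$1$ events has probability $1$, so the recursion gives:
\begin{equation} \label{eq:fixed}
\begin{aligned}
x \in A^\infty \;&\Longrightarrow\; p^A_x(E) = q_A \,\text{ and }\, p^A_x(B^\infty) = 1, \\
x \in B^\infty \;&\Longrightarrow\; p^B_x(E) = q_B \,\text{ and }\, p^B_x(A^\infty) = 1.
\end{aligned}
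\end{equation}
The proof uses nothing else about the recursion.

Both families contain $\Omega$, so there is a smallest member $m(\omega)$ of $\mathcal G_A \cap \mathcal G_B$ containing $\omega$.

\begin{Def}
\textbf{Local consistency} holds at $\omega$ if $p^A_{m(\omega)} = p^B_{m(\omega)}$.
\end{Def}

We state the next condition only for comparison with the original theorem.

\begin{Def}
Agent $i$ satisfies \textbf{certainty reflection} if $p^i_x\bigl(\{y : p^i_y(F) = p^i_x(F)\}\bigr) = 1$ for all states $x$ and events $F$.
\end{Def}

Local consistency alone does not yield agreement, as Example 1 of Yang and Brandenburger (2026) shows. Here $\delta_x$ is the point mass at $x$.

\begin{Ex} \label{ex:disagree}
Take $\Omega = \{a,b,c,d\}$, $\mathcal G_A = \{\{a,d\}, \{b,c\}, \Omega\}$, and $\mathcal G_B = \{\{a,b,c\}, \{d\}, \Omega\}$. Let $p^i_G = \delta_d$ whenever $d \in G$, and let $p^A_{\{b,c\}} = \delta_b$ and $p^B_{\{a,b,c\}} = \delta_c$. The only shared conditioning event is $\Omega$, so local consistency holds everywhere. For $E = \{b\}$, $q_A = 1$, and $q_B = 0$, the recursion gives $A^\infty = \{b,c\}$ and $B^\infty = \{a,b,c\}$. The disagreement is thus common certainty at $b$ and at $c$.
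\end{Ex}

\section{Main Result} \label{sec:3}

The following condition fails for both agents in Example \ref{ex:disagree}.

\begin{Def}
A CPS $(\mathcal G, p)$ is \textbf{1-closed} if $F \subseteq G \in \mathcal G$ and $p_G(F) = 1$ imply $F \in \mathcal G$.
\end{Def}

Fix $E$, $q_A$, $q_B$, and a state $\omega$ at which local consistency holds. Write:
\begin{equation}
H = m(\omega), \qquad P = p^A_H = p^B_H, \qquad S = \{x : P(\{x\}) > 0\} \subseteq H, \qquad D = S \cap C^\infty.
\end{equation}
If $x \in H$, then $m_i(x) \subseteq H$, so the chain rule and concentration give, for every event $F$:
\begin{equation} \label{eq:chain}
P(F \cap m_i(x)) = P(m_i(x)) \, p^i_x(F).
\end{equation}

\begin{lemma} \label{lem:support}
If $x \in H \cap A^\infty$, then $m_A(x) \cap S \subseteq D$. If $x \in H \cap B^\infty$, then $m_B(x) \cap S \subseteq D$.
\end{lemma}

\begin{proof}
Let $x \in H \cap A^\infty$. Equations \ref{eq:fixed} and \ref{eq:chain} give $P(m_A(x) \setminus B^\infty) = 0$, that is, $m_A(x) \cap S \subseteq S \cap B^\infty$. Since $x \in m_A(x)$, this shows in particular that $S \cap A^\infty \subseteq S \cap B^\infty$. Exchanging the agents gives the reverse inclusion, so both sets equal $D$. The first claim follows, and the second is symmetric.
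\end{proof}

\begin{lemma} \label{lem:average}
For $i = A, B$, we have $P(E \cap D) = q_i \, P(D)$.
\end{lemma}

\begin{proof}
The set function $\nu(F) = P(E \cap F) - q_i P(F)$ is additive and vanishes outside $S$. By Equations \ref{eq:fixed} and \ref{eq:chain}, $\nu(m_i(x)) = 0$ for every $x \in D$. Partition $D$ into the cells:
\begin{equation}
[x] = \{y \in D : m_i(y) = m_i(x)\}, \qquad x \in D.
\end{equation}
For $x \in D$, the set $m_i(x) \cap S$ lies in $D$ by Lemma \ref{lem:support}. It contains the cell of each of its states $y$, because $[y] \subseteq m_i(y) \subseteq m_i(x)$. It is therefore the disjoint union of $[x]$ and of cells $[y]$ with $m_i(y) \subsetneq m_i(x)$. By induction on $|m_i(x)|$, these other cells, if any, have $\nu([y]) = 0$, and so $\nu([x]) = \nu(m_i(x)) = 0$. Summing over the cells gives $\nu(D) = 0$.
\end{proof}

\begin{theorem} \label{thm:agreement}
In the framework of Section \ref{sec:2}, suppose at least one of the two CPSs is $1$-closed. If local consistency holds at $\omega$, and the assessments $q_A$ and $q_B$ of an event $E$ are common certainty at $\omega$, then $q_A = q_B$.
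\end{theorem}

\begin{proof}
If $D \neq \emptyset$, then $P(D) > 0$, and Lemma \ref{lem:average} gives $q_A = q_B$.

Suppose $D = \emptyset$, and say Alice's CPS is $1$-closed. Take any $x \in H \cap A^\infty$. The event $S \cup \{x\} \subseteq H$ has $p^A_H$-probability $1$, so it belongs to $\mathcal G_A$ and hence contains $m_A(x)$. But $m_A(x)$ misses $S$, by Lemma \ref{lem:support}. Thus $m_A(x) = \{x\}$, and $q_A = p^A_x(E) = \mathbf 1_E(x)$. So the indicator $\mathbf 1_E$ is constantly equal to $q_A$ on $H \cap A^\infty$. This set has $p^B_\omega$-probability $1$, since $m_B(\omega) \subseteq H$ and $\omega \in B^\infty$. Therefore $q_B = p^B_\omega(E) = q_A$.
\end{proof}

Theorem 1 of Yang and Brandenburger (2026) is the special case in which both CPSs are $1$-closed and both agents satisfy certainty reflection. In the next example, Theorem \ref{thm:agreement} applies although each of these two assumptions fails.

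\begin{Ex}
Take $\Omega = \{a,b,c,d,e\}$, let $P$ be uniform on $S = \{a,b,c,d\}$, and put:
\begin{equation}
\mathcal G_A = \bigl\{\{a,b\}, S, \Omega\bigr\}, \qquad \mathcal G_B = \bigl\{\{a,c\}, \{b,d,e\}, \Omega\bigr\}, \qquad p^i_G = P(\,\cdot \mid G).
\end{equation}
Local consistency holds everywhere, and Alice's CPS is $1$-closed. Bob's is not, because $\{b,d\} \notin \mathcal G_B$. Alice violates certainty reflection: she gives $\{a,b\}$ probability $1/2$ exactly at the states $c, d, e$, yet $p^A_c(\{c,d,e\}) = 1/2$.

Both agents give $E = \{a,d\}$ probability $1/2$ at every state, so $C^\infty = \Omega$ and $D = S$ for $q_A = q_B = 1/2$. Alice's cells in Lemma \ref{lem:average} are $\{a,b\}$ and $\{c,d\}$. The second is not one of her conditioning events.
\end{Ex}

\section{Discussion} \label{sec:4}

We compare the two proofs and then note where the remaining hypotheses enter.
\vspace{0.1in}

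\noindent\textbf{4.1 The Two Proofs} Lemmas 1--4 of Yang and Brandenburger (2026) show that $m(\omega) \subseteq C^\infty$. This takes a saturation property at every level of the recursion, derived from certainty reflection and $1$-closedness of both agents. We never need that inclusion. On the support of $P$, the chain rule alone gives the closure property in Lemma \ref{lem:support}, and any nonempty $D$ will do for averaging. Their Lemmas 5--6 order the atoms, describe the overlaps of successive unions, and apply inclusion-exclusion to the probabilities conditional on those unions. We use a single additive function $\nu$, which is defined on all events and can simply be summed over disjoint cells.
\vspace{0.1in}

\noindent\textbf{4.2 The Role of 1-Closedness} Example \ref{ex:disagree} shows that this condition cannot be dropped for both agents. It enters only when $D$ is empty. By Lemma \ref{lem:support} with $x = \omega \in C^\infty$, that case requires $P(m_A(\omega)) = P(m_B(\omega)) = 0$. So Theorem \ref{thm:agreement} remains true if $1$-closedness is replaced by the assumption that at least one agent's atom at $\omega$ has positive $P$-probability.
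\vspace{0.1in}

\noindent\textbf{4.3 Local Consistency} The minimality of $m(\omega)$ is not used. The proof works unchanged for any $H \in \mathcal G_A \cap \mathcal G_B$ with $\omega \in H$ and $p^A_H = p^B_H$.
\vspace{0.1in}

\noindent\textbf{4.4 Finiteness} Like the original argument, ours depends on $\Omega$ being finite, most visibly in the induction in Lemma \ref{lem:average}. Samet (1992) shows that finite and infinite non-partitional structures behave differently, and we make no claim about the infinite case.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aumann, R. (1976), ``Agreeing to Disagree,'' \textit{Annals of Statistics}, 4, 1236--1239.
\item Bach, C., and A. Perea (2013), ``Agreeing to Disagree with Lexicographic Prior Beliefs,'' \textit{Mathematical Social Sciences}, 66, 129--133.
\item Battigalli, P., and M. Siniscalchi (1999), ``Hierarchies of Conditional Beliefs and Interactive Epistemology in Dynamic Games,'' \textit{Journal of Economic Theory}, 88, 188--230.
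\item Bonanno, G., and K. Nehring (1999), ``How to Make Sense of the Common Prior Assumption under Incomplete Information,'' \textit{International Journal of Game Theory}, 28, 409--434.
\item Brandenburger, A., and E. Dekel (1987), ``Common Knowledge with Probability 1,'' \textit{Journal of Mathematical Economics}, 16, 237--245.
\item Contreras-Tejada, P., G. Scarpa, A. Kubicki, A. Brandenburger, and P. La Mura (2021), ``Observers of Quantum Systems Cannot Agree to Disagree,'' \textit{Nature Communications}, 12, 7021.
\item Geanakoplos, J. (1989, 2021), ``Game Theory Without Partitions, and Applications to Speculation and Consensus,'' Cowles Foundation Discussion Paper 914; published in \textit{The B.E. Journal of Theoretical Economics}, 21, doi:10.1515/bejte-2019-0010.
\item Hellman, Z. (2012), ``Deludedly Agreeing to Agree,'' Discussion Paper 605, Center for the Study of Rationality, Hebrew University of Jerusalem.
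\item Myerson, R. (1986), ``Multistage Games with Communication,'' \textit{Econometrica}, 54, 323--358.
\item R\'enyi, A. (1955), ``On a New Axiomatic Theory of Probability,'' \textit{Acta Mathematica Academiae Scientiarum Hungaricae}, 6, 285--335.
\item Samet, D. (1990), ``Ignoring Ignorance and Agreeing to Disagree,'' \textit{Journal of Economic Theory}, 52, 190--207.
\item Samet, D. (1992), ``Agreeing to Disagree in Infinite Information Structures,'' \textit{International Journal of Game Theory}, 21, 213--218.
\item Tsakas, E. (2018), ``Agreeing to Disagree with Conditional Probability Systems,'' \textit{The B.E. Journal of Theoretical Economics}, 18.
\item Yang, E., and A. Brandenburger (2026), ``Conditional Probability Spaces and the Structure of Agreement,'' arXiv:2605.30017.
\end{list}

\end{document}
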